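# How Much Exploration Do Smooth Contextual Bandits Need? A Sharp Threshold and an Instance-Wise Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual bandit with $\beta$-Hölder expected rewards, the regret rate moves continuously from the non-differentiable regime to the parametric one as $\beta$ grows (Hu, Kallus and Mao, 2019). We determine how much exploration is needed to achieve this rate, where a round counts as exploration if the policy pulls an inferior arm and uses the outcome. This quantity does not move continuously. Let $d$ be the dimension and $\alpha$ the margin exponent. If $\alpha\beta\le d$, the amount needed is $\tilde\Theta(T^{1-\alpha\beta/(2\beta+d)})$, and we find the minimax regret under every smaller budget. If $\alpha\beta>d$, it is $\Theta(\log T)$, and all other doubtful decisions may be handed to an arbitrary rule. The threshold comes from a formula of Lai–Robbins type in which the gap between the arms is replaced by a length built from its derivatives. An individual instance needs either logarithmic or polynomial exploration, and a generic instance is of the first kind as soon as $\beta>1$. One algorithm attains all of these bounds. The same threshold decides whether greedy local polynomial regression attains the rate.

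## 1 Introduction

A decision maker meets a stream of individuals, sees the features $X$ of each, chooses one of two treatments, and observes the outcome of that treatment only. Regret measures the total reward lost along the way, and it mixes two kinds of mistakes. Some occur because the better treatment is not yet known. Others are made in order to learn. The second kind calls for an experiment on people, and it is what separates a bandit problem from supervised learning. We ask how many mistakes of the second kind are unavoidable.

**Parametric rewards.** With linear rewards, logarithmically many forced pulls suffice (Goldenshluger and Zeevi, 2013), and with diverse contexts none are needed (Bastani et al., 2021; Kannan et al., 2018). The usual explanation is that a parametric model extrapolates from where an arm is good to where it is doubtful.

**Nonparametric rewards.** For $\beta$-Hölder rewards on $[0,1]^d$ with margin exponent $\alpha$, the known regret bound is
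$$\tilde O(T^{1-\zeta}+1),\qquad \zeta=\frac{\beta(1+\alpha)}{2\beta+d}.\tag{1}$$
It is due to Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) for $\beta\le1$, and to Hu, Kallus and Mao (2019), henceforth HKM, for $\beta\ge1$. Their algorithms keep experimenting wherever the arms look close. HKM argue that finite smoothness limits extrapolation, so that only the endpoint $\beta=\infty$ escapes this. The bound (1), however, does not say how much exploration any given $\beta$ requires.

**Our contribution: the amount of exploration.** We compute this amount in the worst case and instance by instance. The answers are governed by the *flatness radius* of the treatment effect $\tau$,
$$\rho(x)=\min\Big\{1,\ \max_{|j|<\beta}\big|D^j\tau(x)/j!\big|^{1/(\beta-|j|)}\Big\}.\tag{2}$$
We call a point with $\rho(x)=0$ a *flat zero*.

| Setting | Exploration needed | Result |
|---|---|---|
| Worst case, $\alpha\beta\le d$ | $\tilde\Theta(T^{1-\alpha\beta/(2\beta+d)})$ | Theorem 2(a) |
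| Worst case, $\alpha\beta>d$ | $\Theta(\log T)$ | Theorem 2(b) |
| Instance with no flat zero | $\Theta\big(\log T\int\rho^{-(2\beta+d)}\big)$ | Theorem 3(a) |
| Instance with a flat zero | polynomial in $T$ | Theorem 3(b), (c) |

*Table 1: Necessary and sufficient exploration.*

Consider the standard margin $\alpha=1$. For all $\beta\ge1$ the minimax regret is $\tilde\Theta(T^{d/(2\beta+d)})$. The exploration needed to attain it falls only to $T^{2/3}$ as $\beta$ rises to $d$, and then drops to $\log T$. For a fixed generic instance the drop occurs as soon as $\beta$ exceeds $1$. In terms of exploration, then, the parametric regime begins at finite smoothness.

The reason is that a context can be hard to decide without being worth exploring. If $\tau(x)$ is tiny but one of its derivatives is not, the doubtful contexts near $x$ form a thin set. Correct decisions in the rest of the regression window already supply enough data. Our algorithm, FrugalBandit, therefore explores only where the *whole fitted polynomial* for $\tau$ is small. Where only its value is small, the algorithm lets an outside advisor decide and discards the outcome.

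### 1.1 Related Literature

**Nonparametric bandits.** The closest work is HKM, whose model we study. From them we take the idea that an arm with too little local data can be discarded when decision regions are regular. The thresholded local polynomial estimator and the bump family in our minimax lower bound come from Audibert and Tsybakov (2007). In both papers, $\alpha\beta\le d$ appears as a side condition of the lower bound. Rigollet and Zeevi (2010) introduced the inferior sampling rate, which counts both kinds of mistakes. Its known exponent is the one in the first row of Table 1. We show that below the threshold a policy must learn from that many mistakes, while above it logarithmically many suffice. Gur et al. (2022) study adaptation to unknown $\beta$.

**When exploration is needed.** Instance-wise bounds by change of measure go back to Lai and Robbins (1985) and Graves and Lai (1997). Hao et al. (2020) treat linear contextual bandits. Slivkins et al. (2025) characterize the success of greedy policies over finite reward classes. They find failure on almost all discretized Lipschitz contextual instances, and suggest that success needs a parametric structure. The radius (2) is modeled on the slowly varying scale of Fefferman and Phong (1978).

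### 1.2 Notation

Let $B(x,h)$ be the closed Euclidean ball, $\mathrm{Leb}$ Lebesgue measure, and $|v|_\infty$ the maximum norm. Let $\ell$ be the largest integer strictly below $\beta$, and put $\nu=\beta-\ell\in(0,1]$. Write $U(z)=(z^j)_{|j|\le\ell}\in\mathbb R^M$ and $e_t=(-1)^t$. The positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the parameters in the assumptions and on the threshold $\lambda$ of Section 3. Tildes hide powers of $\log T$, and $T\ge3$.

### 1.3 Organization

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the upper and lower bounds, and Section 5 concludes. Full proofs are in the appendix.

## 2 The Exploration Problem in Smooth Contextual Bandits

### 2.1 Two-Armed Bandits and Exploration

The triples $(X_t,Y_t(1),Y_t(-1))$ are i.i.d. from a law $P$, with rewards in $[0,1]$. The context has law $\mu$ and compact support $\mathcal X\subseteq[0,1]^d$. Put
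$$\eta_a(x)=\mathbb E[Y(a)\mid X=x],\qquad \tau=\eta_1-\eta_{-1},\qquad Q_a=\{x\in\mathcal X:a\tau(x)\ge0\}.$$

After seeing $X_t$, a policy chooses an arm $A_t$ and a bit $Z_t$. It earns $Y_t=Y_t(A_t)$. It is shown $Y_t$ only if $Z_t=1$, in which case the round is *recorded*. Policies may randomize and may know $T$, and ordinary bandit policies have $Z_t\equiv1$. The regret on a set $S$ and the *exploration* are
$$R_T(\pi;S)=\mathbb E\sum_{t\le T}|\tau(X_t)|\,\mathbb I(A_t\tau(X_t)<0,\ X_t\in S),\qquad E_T(\pi)=\mathbb E\sum_{t\le T}Z_t\,\mathbb I(A_t\tau(X_t)<0).$$
The usual regret is $R_T(\pi)=R_T(\pi;\mathcal X)$. The count $E_T$ makes no reference to an estimator, so a policy cannot hide exploration inside one. Section 4 also restates the main results without the bits $Z_t$.

### 2.2 Smooth Rewards

For $h>0$, let $\vartheta_{a,h}(x)=(h^{|j|}D^j\eta_a(x)/j!)_{|j|\le\ell}$ be the rescaled Taylor coefficients. We allow any $\beta>0$.

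**Assumption 1 (Smoothness).** Each $\eta_a$ is $\ell$ times continuously differentiable, and
$$|\eta_a(y)-\vartheta_{a,1}(x)^\top U(y-x)|\le L\|y-x\|^\beta\quad\text{for all }x,y\in\mathcal X.$$

Put $\vartheta_h=\vartheta_{1,h}-\vartheta_{-1,h}$ and $J_h(x)=h^{-\beta}|\vartheta_h(x)|_\infty$. The number $J_h(x)$ compares the Taylor polynomial of $\tau$ with a Hölder bump of width $h$. It is nonincreasing in $h$, and $\rho(x)$ is the scale at which it crosses $1$, capped at $1$. Note that $|\tau|\le\rho^\beta$.

### 2.3 Regularity of Decision Regions

**Assumption 2 (Regularity).**

(i) $\mathrm{Leb}(\mathcal X\cap B(x,h))\ge c_0h^d$ for $x\in\mathcal X$ and $h\le1$.

(ii) $\mathrm{Leb}(Q_a\cap B(x,h))\ge c_0h^d$ for $a=\pm1$, $x\in Q_a$ and $h\le\rho(x)$.

Up to the value of $c_0$, HKM require (ii) for all $h\le1$, with both regions nonempty. Our version is weaker. For $\beta\le1$, (ii) follows from (i) after decreasing $c_0$.

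### 2.4 Density and Margin

**Assumption 3 (Density).** $\mu$ has a density between $\mu_{\min}>0$ and $\mu_{\max}$ on $\mathcal X$.

**Assumption 4 (Margin).** $\mu(0<|\tau|\le u)\le\gamma u^\alpha$ for all $u>0$.

### 2.5 Minimax Regret under a Budget

Let $\mathcal P$ be the class defined by Assumptions 1–4. The minimax regret with exploration budget $n$ is
$$\mathcal R_T(n)=\inf\Big\{\sup_{\mathcal P}R_T(\pi):\ \sup_{\mathcal P}E_T(\pi)\le n\Big\}.$$
As usual, worst-case lower bounds need a large enough class. For these we take $c_0$ small, $\gamma$ large, $\mu_{\min}\le1$ and $\mu_{\max}\ge2$. Their hard instances satisfy the stronger regularity of HKM, so our worst-case results hold for that class too.

### 2.6 Flatness, Margin and Smoothness

The following lemma contains the geometry we need.

**Lemma 1.** Under Assumptions 1 and 2(i), there are $C_1\ge1$ and $C_2\ge2$ such that the following hold for $x,y\in\mathcal X$ and $0<h\le1$.

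(a) If $u\ge1$ and $J_h(x)\ge C_1u$, then $\mathrm{Leb}\{x'\in\mathcal X\cap B(x,2h):|\tau(x')|\le uh^\beta\}\le c_0h^d/4$.

(b) $J_h(x)\le C_1\max\{1,(\rho(x)/h)^\beta\}$. If $h\le\rho(x)$, then $J_h(x)\ge(\rho(x)/h)^\nu$.

(c) $\rho(y)\le C_2\max\{\rho(x),\|x-y\|\}$.

Near a point of flatness radius $h$, there is a volume of order $h^d$ on which $|\tau|\asymp h^\beta$. The margin condition allows this volume to be at most of order $h^{\alpha\beta}$. This is the origin of the threshold.

**Proposition 1.** If $\alpha\beta>d$, there is $\rho_0>0$ such that every instance in $\mathcal P$ has $\rho(x)\ge\rho_0$ wherever $\tau(x)\ne0$.

A typical instance needs much less smoothness. For $\beta>1$ and $\mathcal X=[0,1]^d$, put
$$\omega(\tau)=\min_x\max\Big\{|\tau(x)|,\ \max_i\min(x_i,1-x_i)\,|\partial_i\tau(x)|\Big\}.$$
Call $\tau$ *transversal* if $\omega(\tau)>0$. Equivalently, $0$ is a regular value of $\tau$ on each open face of the cube. This property is generic: by Sard's theorem, if $\tau\in C^d$, then $\tau-p$ is transversal for almost every treatment price $p$.

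**Proposition 2.** Let $\beta>1$ and $\mathcal X=[0,1]^d$, let Assumptions 1 and 3 hold, and let $\omega(\tau)\ge\omega>0$. Then $\rho\ge\rho_0>0$, Assumption 2 holds for all $h\le1$, and Assumption 4 holds with $\alpha=1$. The constants depend on $\tau$ only through $\omega$.

## 3 FrugalBandit: Exploring Only Where the Effect Is Flat

### 3.1 The Local Polynomial Estimator

Fix a time $t$, a point $x\in\mathcal X$ and a bandwidth $h\le1$, and write $U_s=U((X_s-x)/h)$. Let $\sum^{(a)}$ run over the recorded rounds $s<t$ with $A_s=a$ and $X_s\in B(x,h)$. Define
$$\hat G_a=\frac1{th^d}\sum\nolimits^{(a)}U_sU_s^\top,\qquad \hat\vartheta_a=\hat G_a^{-1}\frac1{th^d}\sum\nolimits^{(a)}U_sY_s.$$
Arm $a$ is *estimable* at $(t,x,h)$ if $\hat G_a\succeq\lambda I$, where $\lambda\in(0,1]$. Otherwise we set $\hat\vartheta_a=0$. The intercept of $\hat\vartheta_a$ is $\hat\eta_a$.

**Lemma 2 (Accuracy).** There is a constant $K\ge1$ with the following property. For any policy and any $u\in[h^\beta,1]$, with probability at least $1-Ce^{-cth^du^2}$, every estimable arm satisfies $|\hat\vartheta_a-\vartheta_{a,h}(x)|_\infty\le Ku/2$.

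Let $\theta=C_2^{-(2\beta+d)}$ and $I_t=\{s:\theta t/2<s\le\theta t\}$. If $h_s$ is proportional to $s^{-1/(2\beta+d)}$ for $s\le t$, then
$$C_2h_t\le h_s\le2C_2h_t\quad\text{for }s\in I_t.\tag{3}$$

**Lemma 3 (Design).** There is $\lambda_0\in(0,1]$, not depending on $\lambda$, with the following property. Let $t\ge8/\theta$, and let $S\subseteq\mathcal X\cap B(x,h)$ be a fixed set of volume at least $c_0h^d/2$. For each arm $a$, with probability at least $1-Ce^{-cth^d}$,
$$\frac1{th^d}\sum_{s\in I_t:\ e_s=a,\ X_s\in S}U_sU_s^\top\succeq\lambda_0I.$$

From now on, $\lambda\le\lambda_0$ is fixed.

### 3.2 The Algorithm

The algorithm has three moves.

- To **explore** is to pull $e_t$ and record the round.
- To **exploit** arm $a$ is to pull $a$ and record the round.
- To **defer** is to pull the arm proposed by an *advisor*, without recording.

The advisor is any rule based on the information available when the arm is chosen. It could be a default treatment, a fitted parametric model, or an adversary. Put $u_0=2K(2C_2)^\beta$ and $\Lambda=K+C_1u_0$, and let $D$ be a large constant.

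> **Algorithm 1: FrugalBandit.** *Input:* horizon $T$, cutoff $N\le T$ (by default $N=T$), advisor.
>
> In round $t$, put $m=\min(t,N)$ and $h_t=(D\log T/m)^{1/(2\beta+d)}$. Apply the first rule that fits, with estimates computed at $(m,X_t,h_t)$.
>
> 1. If $h_t>1$, explore.
> 2. If exactly one arm is estimable, exploit it.
> 3. If both are estimable and $|\hat\vartheta_1-\hat\vartheta_{-1}|_\infty\le\Lambda h_t^\beta$, explore.
> 4. If both are estimable and $|\hat\eta_1-\hat\eta_{-1}|>Kh_t^\beta$, exploit the arm with the larger estimate.
> 5. Otherwise, defer.
>
> After round $N$, record nothing, and defer instead of exploring.

The algorithm does not use $\alpha$, $\gamma$, $\rho$ or $\mathcal X$. The cutoff serves only to meet a budget.

## 4 Theoretical Guarantees: Upper and Lower Bounds on Exploration

### 4.1 Upper Bound

**Theorem 1.** For every instance in $\mathcal P$, every advisor and every set $S$, Algorithm 1 satisfies
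$$R_T\le1+C\sum_{t\le T}h_t^{\beta(1+\alpha)},\qquad R_T(\,\cdot\,;S)\le C\mu(S)\sum_{t\le T}h_t^\beta,$$
and
$$E_T\le1+\sum_{t\le N}\mu(\tau\ne0,\ \rho\le Ch_t)\le1+\int_{\rho>0}\min\Big\{N,\frac{C\log T}{\rho^{2\beta+d}}\Big\}\,d\mu.\tag{4}$$
The bound (4) also holds for the expected number of rounds in which the pulled arm is worse than the advisor's. With $N=T$, the regret is at most (1).

*Proof sketch.* We show by induction that optimal arms are always estimable, and that both arms are estimable where $\rho\le h_t$. Around a point with $\rho\le h_t$, earlier rounds explored the whole window. Around any other point, earlier rounds pulled the optimal arm throughout its region, except on a thin set where they deferred. By Lemma 1(a), that set is too small to spoil the design. ∎

### 4.2 The Minimax Trade-off

**Theorem 2.** Let $1\le n\le T$.

(a) If $\alpha\beta\le d$, then
$$\mathcal R_T(n)=\tilde\Theta\Big(T^{1-\zeta}+T\,n^{-\frac{\beta(1+\alpha)}{2\beta+d-\alpha\beta}}\Big).$$
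In particular, a budget of $\tilde\Theta(T^{1-\alpha\beta/(2\beta+d)})$ is necessary and sufficient for the rate (1).

(b) If $\alpha\beta>d$, then
$$\mathcal R_T(C\log T)=\tilde O(T^{1-\zeta}+1)\qquad\text{and}\qquad\mathcal R_T(n)\ge cTe^{-Cn}.$$
In particular, a budget of $\Theta(\log T)$ is necessary and sufficient for the rate (1). If $\alpha=1$, then also $\mathcal R_T(T)\ge cT^{1-\zeta}$.

*Proof sketch.* The upper bounds follow from Theorem 1 and Proposition 1. When $\alpha\beta\le d$, the class has room for $h^{\alpha\beta-d}$ isolated bumps of width $h$. Learning the sign of each takes about $h^{-2\beta}$ recorded pulls of the uncertain arm. ∎

The theorem has a second reading. Regard arm $-1$ as the standard of care, allow all outcomes of pulled arms to be observed, and put the budget on the expected number of people who receive arm $+1$ although it is worse for them. Then Theorem 2 holds unchanged. The upper bounds use the advisor that always proposes $-1$, and the lower bounds count only harmful pulls of $+1$.

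### 4.3 Instance-Wise Bounds

Fix an instance $P$ satisfying Assumptions 1–3, with $\mathcal X=[0,1]^d$, $\tau\not\equiv0$, and Bernoulli rewards with means in $[1/4,3/4]$. A lower bound at $P$ must require the policy to work on other instances too. Let $\mathcal P^+$ be the class with no margin restriction and with $(L,c_0)$ replaced by $(L^+,c_0^+)$. Here $L^+$ is large enough and $c_0^+$ small enough, depending only on $(\beta,d,L,c_0)$.

Call $\pi$ *uniformly good* with exponent $\kappa>0$ if $\sup_{\mathcal P^+}R_T(\pi)=O(T^{1-\kappa})$. Call it *optimal on subpopulations* if
$$R_T(\pi;S)\le\mu(S)\,T^{\frac{\beta+d}{2\beta+d}+o(1)}$$
uniformly over $\mathcal P^+$ and all sets $S$. By Theorem 1, Algorithm 1 tuned to $\mathcal P^+$ has both properties, whatever the advisor. Define
$$\mathcal I_p=\int_{\rho>0}\rho(x)^{-(p+d)}\,dx,\qquad s^*=\inf\{s\in\mathbb R:\mathcal I_{-s}<\infty\}.$$

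**Theorem 3.** The following statements concern performance on $P$.

(a) Every uniformly good policy satisfies
$$\liminf_{T\to\infty}\frac{E_T}{\log T}\ge c\kappa\,\mathcal I_{2\beta},\qquad \liminf_{T\to\infty}\frac{R_T}{\log T}\ge c\kappa\,\mathcal I_\beta.$$
Algorithm 1 has $E_T\le1+C\mathcal I_{2\beta}\log T$ with any advisor. If the advisor happens to be optimal for $P$, it also has $R_T\le1+C\mathcal I_\beta\log T$. Both integrals are finite if $\tau$ has no flat zero, and both are infinite otherwise.

(b) If $\tau$ has a flat zero, every uniformly good policy has $E_T=\Omega(T^{2\beta\kappa/(\beta+d)})$.

(c) If $\tau$ has a flat zero, then $s^*\in[0,d]$, and every policy that is optimal on subpopulations satisfies
$$\limsup_{T\to\infty}\frac{\log E_T}{\log T}\ge\frac{2\beta+s^*}{2\beta+d}.$$
Algorithm 1 attains equality.

*Proof sketch.* Near each $x$ we hide a bump of width comparable to $\rho(x)$ that only the inferior arm can reveal. Excluding it takes about $\rho(x)^{-2\beta}\log T$ pulls. A covering argument adds up these costs. ∎

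The integrals $\mathcal I_{2\beta}$ and $\mathcal I_\beta$ play the roles of the sums $\sum\Delta^{-2}$ and $\sum\Delta^{-1}$ over gaps in the Lai–Robbins theorem. The lower bounds bind even a policy designed with $P$ in mind, while Algorithm 1 meets the exploration bounds without knowing $P$.

For example, a constant gap $\Delta$ gives $\mathcal I_{2\beta}=\Delta^{-2-d/\beta}$. For $\tau\propto(x_1-\frac12)^k$ with $k$ odd, exploration is logarithmic exactly when $\beta>k$.

### 4.4 Greedy Policies

Let Greedy($n$) pull $e_t$ for $t\le n$. Afterwards it pulls the arm with the larger $\hat\eta_a$, computed at $(t,X_t,t^{-1/(2\beta+d)})$. It records every round.

**Theorem 4.** Let $n_0\le n\le T$, where $n_0$ is a large constant.

(a) Let $P\in\mathcal P$ have $\rho\ge\rho_0>0$ wherever $\tau\ne0$. With $n_0,c,C$ allowed to depend on $\rho_0$, Greedy($n$) satisfies
$$R_T\le n+C\sum_{t\le T}t^{-\zeta}+CT\exp\big(-cn^{2\nu/(2\beta+d)}\big).$$

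(b) If $\alpha\beta\le d$, then Greedy($n$) has $\sup_{\mathcal P}R_T\ge cT^{1/(1+\zeta)}$ for every such $n$.

Since $1/(1+\zeta)>1-\zeta$, this greedy policy can attain (1) over $\mathcal P$ if and only if $\alpha\beta>d$. In that case a polylogarithmic trial suffices, and for $\zeta<1$ the regret is $O(T^{1-\zeta})$ with no logarithmic factor. By Proposition 2, the same holds with $\alpha=1$ on every transversal instance, for every $\beta>1$ and small enough $\lambda$.

### 4.5 Two Further Consequences

On generic instances, logarithmic exploration does not depend on trusting Assumption 2(ii) in advance.

**Corollary 1.** Let $\beta>1$ and $\omega>0$, and let $\pi_0$ be any policy. There is a policy $\pi$ such that
$$R_T(\pi)\le R_T(\pi_0)+\tilde O(T^{d/(2\beta+d)})$$
on every instance with $\mathcal X=[0,1]^d$ satisfying Assumptions 1 and 3. On those with $\omega(\tau)\ge2\omega$, it has $E_T(\pi)=O(\log T)$. The constants depend on $\omega$.

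A parametric model can also be insured against misspecification without losing its rate.

**Corollary 2.** Let $\beta>1$. Let the advisor be greedy with respect to global affine least squares on the recorded data. Then Algorithm 1 has regret (1) on $\mathcal P$. On each instance of $\mathcal P$ with affine expected rewards, its regret is $O(\log T)$, with a constant depending on the instance.

## 5 Conclusions

Regret in smooth contextual bandits is driven by contexts where the treatment effect is small. Exploration is driven by contexts where it is flat. The need for exploration therefore collapses at a finite level of smoothness, while regret is still polynomial.

Our results are for two arms and known smoothness. The instance-wise bounds match up to constant factors, or in exponent, and exact constants remain open. Above the threshold, we have shown that the regret rate (1) is itself unimprovable only for $\alpha=1$.

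## Appendix A. Omitted Proofs

### A.1 Supporting Lemmas

**Lemma 4.** There is $\delta\in(0,1]$ such that every nonzero $v\in\mathbb R^M$ satisfies
$$\mathrm{Leb}\{z\in B(0,2):|v^\top U(z)|\le\delta|v|_\infty\}\le c_0/4.$$

*Proof.* Otherwise there are $\delta_k\to0$ and vectors $v_k\to v$ of norm one that violate the bound. Their sets lie in $\{|v^\top U|\le\delta_k+C|v_k-v|_\infty\}\cap B(0,2)$. The volume of this set tends to that of the zero set of a nonzero polynomial, which is $0$. ∎

**Lemma 5.** Let $P$ and $P'$ have the same context law and the same conditional reward laws, except for arm $a$ on a set $B$. Suppose the conditional Kullback–Leibler divergence from $P$ to $P'$ is at most $k$ there. Suppose also that on $B'\subseteq B$, arm $a$ is worse by at least $g$ under $P$ and better by at least $g$ under $P'$. Let $N_B$ count the recorded pulls of $a$ in $B$. Then
$$R^P_T(\pi;B')+R_T^{P'}(\pi;B')\ge\tfrac12Tg\,\mu(B')\exp(-k\,\mathbb E_PN_B).$$

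*Proof.* Fix $t$ and condition on $X_t\in B'$, an event independent of the past. By the chain rule, the two laws of the observed history together with $(X_t,A_t)$ have divergence at most $k\,\mathbb E_PN_B$. The Bretagnolle–Huber inequality states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $F$ (Tsybakov, 2009, Lemma 2.6). Apply it to $F=\{A_t=a\}$ and sum over $t$. ∎

### A.2 Proofs for Section 2

Assumption 1 gives, for $x,y\in\mathcal X$,
$$|\tau(y)-\vartheta_h(x)^\top U((y-x)/h)|\le2L\|y-x\|^\beta,\qquad \sup_{\mathcal X\cap B(x,2h)}|\tau|\le C(1+J_h(x))h^\beta.\tag{5}$$

*Proof of Lemma 1.* (a) Take $C_1=(1+2^{\beta+1}L)/\delta$. On the set in question, (5) gives
$$|\vartheta_h(x)^\top U((x'-x)/h)|\le(u+2^{\beta+1}L)h^\beta\le\delta|\vartheta_h(x)|_\infty.$$
Lemma 4 now proves (a). By Assumption 2(i), that set cannot contain all of $\mathcal X\cap B(x,h)$. Hence
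$$J_h(x)\le C_1\max\Big\{1,\ h^{-\beta}\sup_{\mathcal X\cap B(x,h)}|\tau|\Big\}.\tag{6}$$

(b) Write $\rho=\rho(x)$. If $\rho=0$, then $J_h(x)=0$. Otherwise $J_\rho(x)\ge1$, with equality if $\rho<1$, while (6) gives $J_1(x)\le C_1$. So $1\le J_\rho(x)\le C_1$. Each term in the maximum defining $J_h(x)$ is a multiple of a power of $h$ with exponent in $[-\beta,-\nu]$. Both bounds follow.

(c) Let $h=\max\{\rho(x),\|x-y\|\}$. We may assume $0<h\le1$. Then $J_h(x)\le C_1$, so (5) and (6) give $J_h(y)\le C$. By (b), $\rho(y)\le Ch$. ∎

*Proof of Proposition 1.* Let $\tau(x)\ne0$, so that $\rho(x)>0$, and put $h=C_1^{-1/\nu}\rho(x)$. Lemma 1(b) gives $C_1\le J_h(x)\le C$. By Lemma 1(a), Assumption 2(i) and (5), we have $h^\beta<|\tau|\le Ch^\beta$ on a subset of $\mathcal X$ of volume at least $3c_0h^d/4$. Assumptions 3 and 4 then give $h^d\le Ch^{\alpha\beta}$, so $h\ge c$. ∎

*Proof of Proposition 2.* The cube satisfies Assumption 2(i), so by (6) all derivatives of $\tau$ up to order $\ell$ are bounded. If $\|x-y\|=h\le1$, the Taylor polynomials at $x$ and $y$ differ by at most $Ch^\beta$ on $\mathcal X\cap B(y,h)$. By Lemma 4, their gradients at $y$ differ by at most $Ch^{\beta-1}$. Thus
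$$\|\nabla\tau(x)-\nabla\tau(y)\|\le Ch^{\min(1,\beta-1)}.$$

At each $x$, one of two cases holds. Either $|\tau(x)|\ge\omega$, or some coordinate has $|\partial_i\tau(x)|\ge\omega$ and $\min(x_i,1-x_i)\ge c\omega$. Both cases bound $\rho(x)$ below.

Let $x\in Q_a$, and let $h$ be at most a small constant. In the first case, $Q_a\supseteq\mathcal X\cap B(x,h)$. In the second, a step of length $h/2$ along coordinate $i$ reaches a point of the cube with $a\tau\ge\omega h/4$. The part of the cube within $ch$ of that point lies in $Q_a$. This proves Assumption 2(ii) for small $h$, and hence for all $h\le1$ with a smaller $c_0$.

Finally, cover $\{|\tau|<\omega\}$ by boundedly many small cubes, on each of which some $|\partial_i\tau|$ stays above $\omega/2$. Fubini's theorem gives Assumption 4 with $\alpha=1$. ∎

### A.3 Proofs for Section 3

We use Freedman's (1975) inequality. If a martingale has increments bounded by $b$ and conditional variances summing to at most $V$, it deviates by $y$ with probability at most $2\exp(-y^2/(2V+2by/3))$.

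*Proof of Lemma 2.* For an estimable arm,
$$\hat\vartheta_a-\vartheta_{a,h}(x)=\frac{\hat G_a^{-1}}{th^d}\Big[\sum\nolimits^{(a)}U_s\big(Y_s-\eta_a(X_s)\big)+\sum\nolimits^{(a)}U_s\big(\eta_a(X_s)-\vartheta_{a,h}(x)^\top U_s\big)\Big].$$
Each coordinate of the first sum is a martingale with increments bounded by $1$. Given the earlier rounds, each increment has variance at most $\mu(B(x,h))\le Ch^d$. So all coordinates are at most $uth^d$ in absolute value, except with probability $Ce^{-cth^du^2}$.

Except with probability $Ce^{-cth^d}$, at most $Cth^d$ contexts fall in the window. Each coordinate of the second sum is then at most $Cth^d\cdot Lh^\beta\le Cuth^d$. Since $\|\hat G_a^{-1}\|\le1/\lambda$, the claim follows. ∎

*Proof of Lemma 3.* At least $\theta t/8$ rounds in $I_t$ have $e_s=a$. By Lemma 4, $|v^\top U|\ge\delta|v|_\infty$ on a subset of $(S-x)/h$ of volume at least $c_0/4$. So the mean of the matrix is at least $cI$. Its entries are sums of independent bounded terms, each of variance at most $Ch^d$, divided by $th^d$. With the stated probability, every entry is within $c/(2M)$ of its mean. Take $\lambda_0=\min(1,c/2)$. ∎

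### A.4 Proof of Theorem 1

**Step I: the good event.** Call arm $a$ *needed* at $(x,h)$ if $\rho(x)\le h$ or $x\in Q_a$. Put
$$F_h=\{y\in\mathcal X:|\tau(y)|\le u_0h^\beta,\ J_h(y)\ge C_1u_0\}.$$
For a needed arm and $h\le1$, define
$$S_a(x,h)=\begin{cases}\mathcal X\cap B(x,h)&\text{if }\rho(x)\le h,\\ (Q_a\cap B(x,h))\setminus F_h&\text{otherwise.}\end{cases}$$
If $F_h$ meets $B(x,h)$ at a point $y$, then $B(x,h)\subseteq B(y,2h)$. Lemma 1(a) at $y$ then gives $\mathrm{Leb}(F_h\cap B(x,h))\le c_0h^d/4$. With Assumption 2, it follows that $S_a(x,h)$ has volume at least $c_0h^d/2$ in both cases.

Call round $t$ *good* if $h_t>1$, or if the following hold at $(\min(t,N),X_t,h_t)$:

- the conclusion of Lemma 2, with $u=h_t^\beta$;
- the conclusion of Lemma 3 for each needed arm $a$, with $S=S_a(X_t,h_t)$.

Let $\mathcal G_t$ be the event that rounds $1,\dots,t$ are good. The context $X_t$ is independent of the past, and $\min(t,N)h_t^{2\beta+d}=D\log T$. So for large $D$, we have $\mathbb P(\mathcal G_t^c\mid X_t)\le1/T$.

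**Step II: on $\mathcal G_t$, needed arms are estimable.** We use induction on $t$. Let $h=h_t\le1$, $x=X_t$ and $m=\min(t,N)$, and let $a$ be needed. It suffices to show that every round $s\in I_m$ with $e_s=a$ and $y:=X_s\in S_a(x,h)$ pulled $a$ and was recorded. Such a round precedes the cutoff, and $C_2h\le h_s\le2C_2h$ by (3). If $h_s>1$, the round explored and we are done. Assume $h_s\le1$.

Suppose $\rho(x)\le h$. Lemma 1(c) gives $\rho(y)\le C_2h\le h_s$. So both arms were needed in round $s$, and by induction both were estimable. Lemma 1(b) and the accuracy of the estimates give
$$|\hat\vartheta_1-\hat\vartheta_{-1}|_\infty\le(C_1+K)h_s^\beta\le\Lambda h_s^\beta.$$
The round therefore explored.

Suppose instead $\rho(x)>h$. Then $y\in Q_a$, so $a$ was estimable in round $s$. If rule 2 or rule 3 applied, the round pulled $a$. If rule 4 applied, the estimated difference had the strict sign of $\tau(y)$, so again the round pulled $a$. If rule 5 applied, both arms were estimable, and
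$$|\tau(y)|\le2Kh_s^\beta\le u_0h^\beta,\qquad J_h(y)\ge J_{h_s}(y)\ge\Lambda-K=C_1u_0.$$
This puts $y$ in $F_h$, which is impossible. The induction is complete.

**Step III: the bounds.** On $\mathcal G_t$, the rules behave as follows.

- Rules 2 and 4 pull an optimal arm.
- Rule 1 implies $\rho(X_t)\le h_t$.
- Rule 3 implies $J_{h_t}(X_t)\le\Lambda+K$, so $\rho(X_t)\le Ch_t$ by Lemma 1(b).
- Rule 5 implies that both arms are estimable and $|\tau(X_t)|\le2Kh_t^\beta$.

Since $|\tau|\le\rho^\beta$, a mistake requires $0<|\tau(X_t)|\le Ch_t^\beta$. Integrating over $X_t$ gives both regret bounds, the first by Assumption 4.

A recorded mistake, or a pull worse than the advisor's, requires an exploring round. It therefore requires $t\le N$, $\tau(X_t)\ne0$ and $\rho(X_t)\le Ch_t$. The last condition implies $t\le C\rho(X_t)^{-(2\beta+d)}\log T$. This proves (4). ∎

### A.5 Proof of Theorem 2

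**Upper bounds.** If $\alpha\beta>d$, take $N=T$ and apply Theorem 1 and Proposition 1.

If $\alpha\beta\le d$, then $\zeta<1$. Theorem 1, the inequality $|\tau|\le\rho^\beta$ and Assumption 4 give
$$E_T\le CN^{1-\alpha\beta/(2\beta+d)}\log T,\qquad R_T\le CTN^{-\zeta}\log T.$$
Take the largest $N\le T$ for which the first bound is at most $n$. If there is none, then $n\le C\log T$. In that case it suffices to pull $-1$ throughout and record nothing.

**The hard family.** Split the cube into $q^d$ congruent cells, and put $w=1/(8q)$. Choose $m=\lceil q^{d-\alpha\beta}\rceil$ cell centers $z_j$. We allow any integer $q\ge1$ if $\alpha\beta\le d$, and only $q=1$ otherwise.

Let $B_j=B(z_j,w)$, and let $\mathcal X_0$ be the cube with the open balls of radius $2w$ about the $z_j$ removed. Let $X$ be uniform on $\mathcal X_0\cup\bigcup_jB_j$. Its density lies in $[1,2]$.

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$. Put $\epsilon=c_Lw^\beta$ for a small constant $c_L$. For $\sigma\in\{\pm1\}^m$, let $Y(-1)=1/2$, and let $Y(1)$ be Bernoulli with mean
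$$\tfrac12+\epsilon\sum_j\sigma_j\phi((x-z_j)/w).$$
By scaling, Assumption 1 holds. The effect $\tau$ equals $\sigma_j\epsilon$ on $B_j$ and $0$ on $\mathcal X_0$. Since $m\mu(B_1)\le C\epsilon^\alpha$, Assumption 4 holds.

Each $Q_a$ is the union of $\mathcal X_0$ and some of the balls. Each ball, and the part of $\mathcal X_0$ in each cell, is a scaled copy of one of three fixed regular shapes. This gives regularity for $h\le16\sqrt d\,w$. For larger $h\le1$, the cells meeting $B(x,h/2)$ lie in $B(x,h)$, and $\mathcal X_0$ fills at least half of each. So Assumption 2 holds for all $h\le1$.

**Lower bounds.** Suppose $E_T\le n$ on this family. Let $\bar N$ be the average of $\mathbb E_\sigma N_{B_j}$, for arm $+1$, over the pairs $(\sigma,j)$ with $\sigma_j=-1$. These pulls count as exploration, so
$$\bar N\le\min\{2n/m,\ T\mu(B_1)\}.$$
Apply Lemma 5 to each such $\sigma$ and the instance obtained by flipping $\sigma_j$. Averaging and using Jensen's inequality gives
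$$\max_\sigma R_T\ge\tfrac14Tm\epsilon\,\mu(B_1)\,e^{-C\epsilon^2\bar N}.\tag{7}$$
For $q=1$ this is at least $cTe^{-Cn}$. For $\alpha\beta\le d$, choose
$$q=\big\lceil\min\{n^{1/(2\beta+d-\alpha\beta)},\ T^{1/(2\beta+d)}\}\big\rceil.$$
Then $\epsilon^2\bar N\le C$, and (7) is at least $cTq^{-\beta(1+\alpha)}$. This proves (a).

**The case $\alpha=1$, $\beta>d$.** Let $X$ be uniform on the cube, and take $q=\lceil T^{1/(2\beta+d)}\rceil$. Let $z_j$ run over the $q^{d-1}$ projections of the cell centers onto $\{x_1=\frac12\}$. Keep $Y(-1)=1/2$, and let $Y(1)$ be Bernoulli with
$$\tau(x)=c_L\Big[x_1-\tfrac12+c'w^\beta\sum_j\sigma_j\phi((x-z_j)/w)\Big].$$
For small $c'$ we have $\partial_1\tau\ge c_L/2$ and $\omega(\tau)\ge c_L/8$, so Proposition 2 places these instances in $\mathcal P$.

On $B'_j=B_j\cap\{|x_1-\frac12|\le c'w^\beta/2\}$ we have $\sigma_j\tau\ge cw^\beta$, and $\mu(B_j')\ge cw^{d-1+\beta}$. Apply Lemma 5 with $B=B(z_j,2w)$, for which $k\,\mathbb EN_B\le CTw^{2\beta+d}\le C$. Averaging as in (7) gives $\max_\sigma R_T\ge cTw^{2\beta}\ge cT^{1-\zeta}$. ∎

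### A.6 Proof of Theorem 3

**Lemma 6 (Hidden bump).** Let $\rho(x)>0$. There are an arm $a$, an instance $P'\in\mathcal P^+$, and a ball
$$B=B(z,w)\subseteq[0,1]^d\cap B\big(x,\rho(x)/(10C_2)\big),\qquad w=c\rho(x),$$
to which Lemma 5 applies with $B'=B(z,w/4)$, $g=cw^\beta$ and $k=Cw^{2\beta}$. Under $P$, arm $a$ is worse by at least $g$ on all of $B$.

*Proof.* **The ball.** Put $h=\rho(x)\min\{C_1^{-1/\nu},1/(20C_2)\}$. Then $J_h(x)\ge C_1$, so Lemma 1(a) provides $y\in\mathcal X\cap B(x,h)$ with $|\tau(y)|>h^\beta$. By Lemma 1(b) and (c), $J_h(y)\le C$. So by (5), for $b\le1$,
$$|\tau(y')-\tau(y)|\le Cb^{\min(\beta,1)}h^\beta\quad\text{for }y'\in\mathcal X\cap B(y,bh).$$
For a small constant $b$, some arm therefore has $a\tau\le-h^\beta/2$ on this set. The set contains a ball $B=B(z,w)$ with $w=bh/(2\sqrt d)$. By Lemma 1 again, $J_w\le C$ throughout $B$.

**The alternative.** Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ exactly on $B(0,1/2)$ and vanishes outside $B(0,3/4)$. Fix a smooth $\psi:\mathbb R^d\to[0,1/8]$ that is positive exactly in the interior of $B(0,1/2)$. Define $P'$ by replacing the Bernoulli mean $\eta_a$ with $\eta_a+f$, where
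$$f(y)=\chi\Big(\frac{y-z}{w}\Big)|\tau(y)|+w^\beta\psi\Big(\frac{y-z}{w}\Big).$$
The new mean lies in $[1/4,7/8]$, and $0\le f\le Cw^\beta$. This gives $k$. On $B$ the new effect satisfies $a\tau'=w^\beta\psi-(1-\chi)|\tau|$. This gives $g$.

**Smoothness.** On the unit ball, $\tilde\tau(v)=w^{-\beta}\tau(z+wv)$ satisfies the Taylor inequality with constant $2L$, and its derivatives up to order $\ell$ are bounded by $C$. Multiplying Taylor expansions shows that $\psi-a\chi\tilde\tau$ satisfies the inequality there with a constant $C$. This function has bounded derivatives up to order $\ell$ and vanishes outside $B(0,3/4)$. So its extension by zero satisfies the inequality on $\mathbb R^d$. Scaling back proves Assumption 1 with $L^+=L+C$.

**Regularity.** The new regions are
$$Q'_a=Q_a\cup B(z,w/2),\qquad Q'_{-a}=Q_{-a}\setminus\operatorname{int}B(z,w/2).$$
The new flatness radius equals $\rho$ outside $B$ and is at most $Cw$ inside $B$. Within $B$, the two regions are a ball and an annulus of size $w$. So Assumption 2(ii) holds at points of $B$.

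Now let $y\notin B$. Only $Q_{-a}$ has lost volume. If a ball about $y$ meets $B(z,w/2)$, it contains a ball of radius $w/4$ lying in the annulus. The volume that $Q_{-a}$ retains in it is then at least $2^{-d}$ times the volume lost. So Assumption 2(ii) holds at $y$ with constant $c_0/(1+2^d)$. ∎

*Proof of Theorem 3.* Lemma 1(c), used in both directions, gives
$$\rho(x)/C_2\le\rho(y)\le C_2\rho(x)\quad\text{when }\|y-x\|\le\rho(x)/(2C_2).\tag{8}$$

If there is no flat zero, the continuous function $\rho$ is bounded below, and every $\mathcal I_p$ is finite. If there is one, then $\rho$ takes every small positive value, because the cube is connected and $\tau\not\equiv0$. By (8), $\mathcal I_p\ge c_p\rho(x)^{-p}$ whenever $\rho(x)>0$. Hence $\mathcal I_p=\infty$ for all $p>0$. As $\mathcal I_{-d}\le1$, we get $s^*\in[0,d]$.

(a) For a uniformly good policy, Lemmas 5 and 6 give
$$\mathbb E_PN_B\ge c\rho(x)^{-2\beta}\log\big(c_\pi T^\kappa\rho(x)^{\beta+d}\big),\tag{9}$$
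where $c_\pi>0$ does not depend on $x$ or $T$. Each of these pulls counts as exploration and costs regret at least $c\rho(x)^\beta$.

By Vitali's covering lemma, there are countably many disjoint balls $B(x_i,\rho(x_i)/(10C_2))$ whose fivefold dilates cover $\{\rho>0\}$. By (8), $\mathcal I_p\le C\sum_i\rho(x_i)^{-p}$ for $p\in\{\beta,2\beta\}$. Summing (9) over the $x_i$ and applying Fatou's lemma gives both lower bounds.

The exploration upper bound is (4). With an optimal advisor, only exploring rounds incur regret on the good event. Weighting the count in Step III of Appendix A.4 by $|\tau|\le\rho^\beta$ gives the regret upper bound.

(b) For large $T$, choose $x$ with $c_\pi T^\kappa\rho(x)^{\beta+d}=e$ and apply (9).

(c) For a policy that is optimal on subpopulations, the factor $\mu(B')$ cancels in Lemma 5. Thus, uniformly in $x$,
$$\mathbb E_PN_B\ge c\rho(x)^{-2\beta}\log\big(\rho(x)^\beta\,T^{\beta/(2\beta+d)-o(1)}\big).$$
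Fix $b>0$. Put $V_i=\{2^{-i-1}<\rho\le2^{-i}\}$ and $T_i=\lceil2^{i(2\beta+d)(1+b)}\rceil$. Vitali's lemma applied to $V_i$ gives at least $c2^{id}\mathrm{Leb}(V_i)$ disjoint balls. So for large $i$,
$$E_{T_i}\ge c\,2^{i(2\beta+d)}\mathrm{Leb}(V_i).$$
If $s<s^*$, then $\sum_i2^{i(d-s)}\mathrm{Leb}(V_i)=\infty$. Hence $\mathrm{Leb}(V_i)\ge i^{-2}2^{-i(d-s)}$ for infinitely many $i$. The limit superior is therefore at least $(2\beta+s)/((2\beta+d)(1+b))$. Let $s\uparrow s^*$ and $b\downarrow0$.

For Algorithm 1, take $s\in(s^*,d]$, or $s=d$ if $s^*=d$. Bounding the minimum in (4) by a weighted geometric mean gives
$$E_T\le1+C\,\mathcal I_{-s}\,T^{(2\beta+s)/(2\beta+d)}\log T.$$
Letting $s\downarrow s^*$ proves equality. ∎

### A.7 Proof of Theorem 4

Here $h_t=t^{-1/(2\beta+d)}$, so $th_t^d=h_t^{-2\beta}$.

(a) Put
$$u_t=(\rho_0/h_t)^\nu/C_1,\qquad \Delta_t=(2C_2)^{-\ell}u_th_t^\beta.$$
Note that $\Delta_t$ is proportional to $h_t^\ell$. For $t>n_0$ we have $u_t\ge1$ and $h_t^\beta\le\Delta_t/K\le1$. If $a\tau(x)>0$, then $h_t\le\rho(x)$ and $J_{h_t}(x)\ge C_1u_t$. By Lemma 1(a) and Assumption 2, the set
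$$S_t(x)=\{y\in\mathcal X\cap B(x,h_t):a\tau(y)>u_th_t^\beta\}$$
then has volume at least $c_0h_t^d/2$.

Call a round $t>n$ good if the conclusion of Lemma 2 holds with $u=\Delta_t/K$ and, when $\tau(X_t)\ne0$, that of Lemma 3 holds for the optimal arm and $S_t(X_t)$. The probability that some round is not good is at most
$$\sum_{t>n}C\exp(-ch_t^{-2\nu})\le C\exp(-cn^{2\nu/(2\beta+d)}).$$

Suppose all rounds are good. We claim that the optimal arm is estimable whenever $\tau(X_t)\ne0$, and is pulled whenever $|\tau(X_t)|>\Delta_t$. Let $a$ be that arm, and consider $s\in I_t$ with $e_s=a$ and $X_s\in S_t(X_t)$. By (3), $a\tau(X_s)>u_th_t^\beta\ge\Delta_s$. So round $s$ pulled $a$, either as a trial round or by induction. Thus $a$ is estimable, and $\hat\eta_a\ge\eta_a-\Delta_t/2$. Also $\hat\eta_{-a}\le\eta_{-a}+\Delta_t/2$, since an inestimable arm has estimate $0$. The claim follows.

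By the same comparison, a mistake at $x$ with $|\tau(x)|\ge2Kh_t^\beta$ requires the conclusion of Lemma 2 to fail for $u=|\tau(x)|/(2K)$. So the expected regret of round $t$ on the good event is at most
$$C\int|\tau|\,e^{-c\tau^2/h_t^{2\beta}}d\mu\le Ch_t^{\beta(1+\alpha)}\Big(1+\sum_{i\ge0}2^{(i+1)(1+\alpha)}e^{-c4^i}\Big)\le Ct^{-\zeta}.$$
Here we applied Assumption 4 to dyadic ranges of $|\tau|$. Summing over $t$ proves (a).

(b) Use the hard family of Appendix A.5 with all $\sigma_j=+1$. With $q=1$, the trial alone costs $cn$.

Now take $q=\lfloor1/(16h_n)\rfloor$, so that $2h_n\le w\le4h_n$. After the trial, a window centered in $B_j$ meets the support only in $B_j$. We show that, with probability at least $c$, arm $+1$ is never pulled there again.

Put $p=\frac12-C_4w^\beta$, with $C_4$ chosen below. Let $W$ be the supremum, over all $x$ and $h$, of
$$\Big\|\sum_{s\le n:\ e_s=1,\ X_s\in B_j\cap B(x,h)}U\Big(\frac{X_s-x}{h}\Big)(Y_s-p)\Big\|.$$
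Let $P'$ change the mean of arm $+1$ on $B_j$ to $p$.

The coordinates of the summands are semialgebraic functions of $(X_s,Y_s)$ of bounded complexity. They therefore form a VC-subgraph class, with envelope $F=\mathbb I(X\in B_j)$. For such a class, the expected supremum of centered sums of $n$ i.i.d. terms is at most $C\sqrt n\|F\|_2$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). So the event $\mathcal D=\{W\le C_3\sqrt{nw^d}\}$ has $P'(\mathcal D)\ge1/2$, for a constant $C_3$ that does not depend on $p$.

Set $C_4=2^dC_3/\lambda$. For large $n_0$ we have $p\ge1/4$, and the laws of the trial data have divergence at most $Cnw^{d+2\beta}\le C$. Data processing gives
$$\mathrm{KL}(P',P)\ge P'(\mathcal D)\log(1/P(\mathcal D))-\log2.$$
Hence $P(\mathcal D)\ge c$.

Let $\mathcal D'$ be the event that, for every $t>n$ with $X_t\in B_j$, the conclusion of Lemma 3 holds for arm $-1$ and $S=\mathcal X\cap B(X_t,h_t)$. Its probability tends to $1$ as $n\to\infty$. So $P(\mathcal D\cap\mathcal D')\ge c$ when $n_0$ is large.

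On $\mathcal D\cap\mathcal D'$, suppose $t>n$ is the first round after the trial to pull $+1$ in $B_j$. Then arm $-1$ is estimable, with estimate exactly $1/2$. The estimate of arm $+1$ uses only trial data. It is either $0$ or at most
$$p+\frac{W}{\lambda th_t^d}\le p+C_4h_n^\beta<\tfrac12.$$
This contradicts the choice of $+1$.

Summing over $j$, the regret is at least $c(T-n)m\epsilon\,\mu(B_1)\ge c(T-n)n^{-\zeta}$. Finally, $\max\{n,(T-n)n^{-\zeta}\}\ge cT^{1/(1+\zeta)}$. ∎

### A.8 Proofs of the Corollaries

*Proof of Corollary 1.* Explore for $C\log T$ rounds. Lemmas 2 and 3 do not use Assumption 2(ii). Apply them with a small fixed bandwidth $h$ at the points of a fine fixed grid. With probability at least $1-1/T$, they yield $\tau$ within $Kh^\beta$ and its first derivatives within $Kh^{\beta-1}$ on the grid. By the continuity bounds in the proof of Proposition 2, this determines $\omega(\tau)$ within $\omega/3$.

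If the estimate is at least $3\omega/2$, start Algorithm 1 with the constants of Proposition 2. Otherwise start $\pi_0$. When the estimate is accurate, the first branch is taken only if $\omega(\tau)\ge\omega$, and always if $\omega(\tau)\ge2\omega$. Theorem 1 gives both claims. ∎

*Proof of Corollary 2.* The first claim is Theorem 1. For the second, let $\tau\not\equiv0$ be affine, and let constants depend on the instance. Then $\rho$ is bounded below, and Assumption 4 holds with $\alpha=1$. On the good events of Appendix A.4, exploring ends by round $C\log T$. Deferral occurs only where $|\tau|\le Ch_t^\beta$, so it also ends by round $C\log T$ if $\tau$ has no zero in $\mathcal X$.

Otherwise, Assumption 2(ii) at a zero shows that both sets $\{x\in\mathcal X:a\tau(x)\ge\Delta\}$ have positive volume for some $\Delta>0$. After round $C\log T$, every context in such a set produces a recorded pull of its arm. As in Lemma 3, for $t\ge2C\log T$ each arm's global Gram matrix is at least $ctI$, except with probability $O(1/T)$.

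The noise sum in affine least squares is a martingale with second moment $O(t)$. So, off the exceptional event, the advisor's estimate has expected squared supremum error at most $C/t$. By the margin condition, its regret in a round is at most $C\|\hat\tau-\tau\|_\infty^2$. Summing over $t$ gives $O(\log T)$. ∎
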